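# QUADRATIC CONVERGENCE AND IMPROVED COMPLEXITY OF INFEASIBLE AFFINE SCALING FOR NONDEGENERATE MONOTONE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible affine scaling algorithm of Monteiro and Wright for linear complementarity problems depends on a parameter $\delta\in(0,1]$. For monotone problems with a strictly complementary solution, they proved Q-order $2-7\delta$ when $\delta<1/7$. We show that, if such a solution exists, the iterates of the same algorithm converge Q-quadratically for every $\delta\in(0,1]$, every positive starting point, and every sufficient matrix. Neither the order nor the range of $\delta$ can be increased. For solvable monotone problems, a large centered starting point and $\delta=1/L$, we lower the iteration bound from $O(n^2L^2)$ to $O(nL^2)$. If the data are integers of length $L$ and a strictly complementary solution exists, any accuracy $\epsilon$ is then reached in $O(nL^2+\log\log(1/\epsilon))$ iterations. On solvable sufficient problems without strict complementarity the iterates still converge, and for $\delta<1/2$ we find the exact linear rate of the gap.

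**Key words.** infeasible-interior-point methods, affine scaling, linear complementarity problems, sufficient matrices, quadratic convergence

## 1. Introduction

Given $M\in\mathsf R^{n\times n}$ and $q\in\mathsf R^n$, the linear complementarity problem (LCP) asks for $z=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge 0,\qquad x^Ty=0. \tag{1.1}$$

Let $\mathcal S$ be the set of solutions, and let $\mathcal S_c$ consist of the strictly complementary ones, for which $x+y>0$. The problem is *nondegenerate* if $\mathcal S_c\neq\emptyset$.

We consider matrices for which there is a $\gamma\ge1$ such that

$$\sum_{i}(a_ib_i)^-\le\gamma\sum_i(a_ib_i)^+\qquad\text{whenever } b=Ma, \tag{1.2}$$

where $t^\pm=\max(0,\pm t)$. These are the $P_*$-matrices of Kojima et al. [3], and Väliaho [15] showed that they are exactly the *sufficient* matrices. The case $\gamma=1$ is the *monotone* case, in which $M$ is positive semidefinite.

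A first-order primal-dual affine scaling method moves along the Newton direction for the equations $y=Mx+q$, $x_iy_i=0$, and uses no centering term. Monteiro, Adler, and Resende [6] proved an $O(nL^2)$ iteration bound for such a method on linear and convex quadratic programs, from a feasible centered point. For nondegenerate monotone LCP, Monteiro and Wright obtained every Q-order below two, first from feasible starting points [8] and then from infeasible ones [9]. Their iteration bound in the infeasible case is $O(n^2L^2)$.

The strongest later result we know for this class of methods is due to Potra [10]. His first-order method for monotone LCP keeps feasible iterates and needs $O(nL^2(\log nL^2)(\log\log nL^2))$ iterations. On nondegenerate problems its gap and iterates converge with Q-order two. Here a positive sequence $a_k\to0$ has Q-order at least $t$ if $\liminf \log a_{k+1}/\log a_k\ge t$. Q-quadratic convergence, meaning $a_{k+1}=O(a_k^2)$, is strictly stronger than Q-order two.

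Methods with centering steps or higher-order directions have better iteration bounds and can attain quadratic or higher order; see [16], [11], [10], and, for the dependence on $\gamma$, [4]. We do not improve on those methods. Our subject is the following algorithm from [9], which we leave unchanged.

**Algorithm IAS**

Choose $\delta\in(0,1]$ and $z^0=(x^0,y^0)>0$. For $k=0,1,2,\dots$, with $(x,y)=z^k$ and $r=r^k=y-Mx-q$:

1. Find $\Delta z^k=(\Delta x,\Delta y)$ from
$$M\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=-XYe. \tag{1.3}$$
2. Compute
$$\phi_k=\frac{\Delta x^T\Delta y}{x^Ty},\qquad \chi_k=\max_i\frac{(\Delta x_i\Delta y_i)^-}{x_iy_i},\qquad \alpha_k=\frac{\delta}{\delta+\chi_k+(1+\delta)\phi_k^+}. \tag{1.4}$$
3. Set $z^{k+1}=z^k+\alpha_k\Delta z^k$.

The main theorem of [9] states that the gap $\mu_k=x^{kT}y^k$ has Q-order at least $2-7\delta$ if the problem is monotone and nondegenerate and $\delta<1/7$. Our main result, Theorem 3.5, covers every nondegenerate sufficient problem, every $z^0>0$, and every $\delta\in(0,1]$. It states that the iterates converge Q-quadratically to a strictly complementary solution, and that $\mu_k+\|r^k\|$ converges Q-quadratically to zero.

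The gap taken alone converges Q-quadratically if $z^0$ is feasible. Otherwise it has Q-order at least two for $\delta<1$, and at least $3/2$ for $\delta=1$. An example shows that no step-length rule can guarantee an order above two, and that $\delta>1$ is not admissible.

We also improve the iteration bound for solvable monotone problems. For a centered starting point that dominates a solution, and $\delta=1/L$, Theorem 2.6 gives a reduction of the gap and residual by the factor $2^{-O(L)}$ in $O(nL^2)$ iterations. This matches the feasible-start bound of [6]. For nondegenerate integer problems, Corollary 3.8 shows that the remaining cost is doubly logarithmic in the accuracy.

On solvable degenerate problems the iterates converge for all $\delta\in(0,1]$ (Theorem 3.2), and Section 4 gives the exact rate of the gap for $\delta<1/2$. Section 5 uses restarts to remove the need to choose $\delta$ in the monotone case.

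The local results rest on a bound for the Newton direction that needs no centrality (Lemma 3.1). The complexity result bounds the sum of the $\alpha_k\chi_k$ instead of each term, because the contribution of infeasibility to that sum telescopes.

We use the following notation. The matrices $X$ and $Y$ are $\operatorname{diag}(x)$ and $\operatorname{diag}(y)$, the vector $e$ has all entries one, and unmarked norms are Euclidean. With $A=[-M\ \ I]$ we have $r=Az-q$ and $A\Delta z=-r$. For pairs of vectors we write

$$\langle (x,y),(x',y')\rangle=x^Ty'+y^Tx',\qquad \|(a,b)\|_z^2=\sum_i\Big(\frac{y_i}{x_i}a_i^2+\frac{x_i}{y_i}b_i^2\Big)\quad(z>0).$$

For the starting point and a solution $z^*$ we set

$$\omega=\min_i x_i^0y_i^0,\qquad \pi_0=\frac{n\omega}{\mu_0}\le1,\qquad \zeta(z^*)=\frac{\langle z^0,z^*\rangle}{\mu_0}.$$

In particular, $\zeta(z^*)\le2$ if $z^0\ge z^*$.

## 2. Global Convergence

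This section establishes the invariants of the algorithm, global convergence for sufficient matrices, and the iteration bound for monotone problems. The following assumption holds in the rest of the paper.

**ASSUMPTION 1.** The matrix $M$ satisfies (1.2), and $\mathcal S\ne\emptyset$.

The first lemma is a form of a standard estimate for $P_*$-matrices [3].

**LEMMA 2.1.** *Let $z>0$. If $\xi=(\xi_x,\xi_y)$ satisfies $Y\xi_x+X\xi_y=0$ and $A\xi=Ah$, then $\|\xi\|_z\le3\sqrt\gamma\,\|h\|_z$.*

*Proof.* Put $(a,b)=\xi-h$, so that $b=Ma$. Let $D=X^{1/2}Y^{-1/2}$ and $w=D^{-1}a+Db$. Since $D^{-1}\xi_x+D\xi_y=0$, we have $\|w\|^2\le2\|h\|_z^2$. By (1.2) and $a_ib_i\le w_i^2/4$,

$$\|\xi-h\|_z^2=\|w\|^2-2a^Tb\le\|w\|^2+2(\gamma-1)\sum_i(a_ib_i)^+\le\frac{\gamma+1}2\|w\|^2 .$$

Hence $\|\xi\|_z\le(1+\sqrt{\gamma+1})\|h\|_z\le3\sqrt\gamma\|h\|_z$. ∎

The case $h=0$ shows that (1.3) has a unique solution.

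We omit the index $k$ when discussing a single step. Let $\psi_i=\Delta x_i\Delta y_i/(x_iy_i)$. By (1.3), the ratios $\Delta x_i/x_i$ and $\Delta y_i/y_i$ add up to $-1$. If $p_i$ is either one of them, then

$$\psi_i=-p_i(1+p_i)=\tfrac14-(p_i+\tfrac12)^2. \tag{2.1}$$

Now $\chi=\max_i\psi_i^-$, and $\phi$ is a weighted mean of the $\psi_i$. Therefore $-\chi\le\phi\le1/4$, and (1.4) gives

$$\delta(1-\alpha)=\alpha\big(\chi+(1+\delta)\phi^+\big),\qquad \delta\le\alpha(\tfrac32+\chi). \tag{2.2}$$

By (2.1), we also have

$$G:=\sum_ix_iy_i(\tfrac14-\psi_i)=\frac\mu4-\Delta x^T\Delta y=\frac12\Big\|\Delta z+\frac z2\Big\|_z^2,\qquad \chi\le\frac{G}{\min_ix_iy_i}. \tag{2.3}$$

If $\alpha=1$, then every $\psi_i$ vanishes and $z+\Delta z\in\mathcal S_c$, and the algorithm stops. Our iteration bounds allow for this event. Asymptotic statements refer to runs in which it does not occur.

Progress will be measured by

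$$\theta_k=1-\alpha_k+\alpha_k^2\phi_k^+,\qquad \tau_k=\prod_{l<k}\theta_l,\qquad \nu_k=\prod_{l<k}(1-\alpha_l).$$

The next lemma refines the calculation in [9, Lemma 2.3]. The two extra terms in (b) are needed when $\delta=1$.

**LEMMA 2.2.** *If $z>0$ and $\alpha<1$, the next iterate $z'$ is positive, and*

(a) $r'=(1-\alpha)r$, $\ \mu'=(1-\alpha+\alpha^2\phi)\mu$, *and* $1-\alpha\le\theta\le1-3\alpha/4$;

(b) $\dfrac{x_i'y_i'}{x_iy_i}=1-\alpha+\alpha^2\psi_i\ge\theta^{1+\delta}+\alpha^2(\chi+\psi_i)+\delta\alpha^3\phi^+$ *for all $i$.*

*Proof.* The equalities follow from (1.3), and the bounds on $\theta$ from $0\le\phi^+\le1/4$. Put $a=1-\theta=\alpha(1-\alpha\phi^+)$. We have $(1-a)^\delta\le1-\delta a$ and $a^2\le\alpha^2-\alpha^3\phi^+$. Together with (2.2), these give

$$\theta^{1+\delta}\le1-(1+\delta)a+\delta a^2\le1-\alpha-\alpha^2\chi-\delta\alpha^3\phi^+,$$

which proves (b). For $t\in[0,\alpha]$, the $i$th product at $z+t\Delta z$ is at least $x_iy_i(1-\alpha-\alpha^2\chi)>0$. Thus no component vanishes along the step. ∎

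By induction,

$$r^k=\nu_kr^0,\qquad \nu_k\le\tau_k\le1,\qquad \mu_k\le\tau_k\mu_0,\qquad x_i^ky_i^k\ge\omega\tau_k^{1+\delta}. \tag{2.4}$$

Next we adapt a familiar inequality for infeasible methods; compare [9, Lemma 2.5].

**LEMMA 2.3.** *For $z^*\in\mathcal S$ and $\zeta=\zeta(z^*)$,*

$$\langle\nu_kz^0+(1-\nu_k)z^*,\,z^k\rangle\le\gamma\mu_0\big(\tau_k+(1+\zeta)\nu_k\big).$$

*Proof.* The point $\bar z=\nu z^0+(1-\nu)z^*$ is nonnegative, and $A(z-\bar z)=0$. Since $(x_i-\bar x_i)(y_i-\bar y_i)\le x_iy_i+\bar x_i\bar y_i$, condition (1.2) gives

$$\mu+\bar x^T\bar y-\langle\bar z,z\rangle\ge-(\gamma-1)(\mu+\bar x^T\bar y).$$

Now use $\mu\le\tau\mu_0$ and $\bar x^T\bar y=\nu^2\mu_0+\nu(1-\nu)\zeta\mu_0\le(1+\zeta)\nu\mu_0$. ∎

**THEOREM 2.4.** *For every $z^0>0$ and $\delta\in(0,1]$, we have $\tau_k\to0$. Consequently $\mu_k\to0$ and $r^k\to0$.*

*Proof.* Suppose that $\inf\tau_k>0$. By (2.4), the products $x_i^ky_i^k$ are bounded away from zero. By Lemma 2.3, the vectors $\nu_kz^k$ are bounded. Fix $z^*\in\mathcal S$ and put $h^k=z^k/2-\nu_k(z^0-z^*)$. These two facts and $\|z^k\|_{z^k}^2=2\mu_k$ show that $\|h^k\|_{z^k}$ is bounded.

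Lemma 2.1 applies with $\xi=\Delta z^k+z^k/2$ and $h=h^k$. By (2.3), $\chi_k$ is bounded, so $\inf\alpha_k>0$ by (2.2). Lemma 2.2(a) then forces $\tau_k\to0$, a contradiction. ∎

For monotone problems, the quantities $G_k$ can be summed along the run.

**LEMMA 2.5.** *Let $M$ be positive semidefinite, $z^*\in\mathcal S$, and $\zeta=\zeta(z^*)$. If $\tau_m>0$ and $T=\sum_{k<m}\alpha_k$, then*

$$\sum_{k<m}\frac{\alpha_kG_k}{\mu_0\tau_k}\le\frac34T+2\zeta+1 .$$

*Proof.* Let $d=(d_x,d_y)=z^0-z^*$. Then $A(\Delta z^k+\nu_kd)=0$ and $d_x^Td_y=(1-\zeta)\mu_0\le\mu_0$. Monotonicity gives

$$-\Delta x^{kT}\Delta y^k\le\nu_k\langle d,\Delta z^k\rangle+\nu_k^2\mu_0 .$$

Put $b_k=\langle d,z^k\rangle/\mu_0$ and $c_k=\nu_k/\tau_k$. By (2.3) and (2.4),

$$\frac{\alpha_kG_k}{\mu_0\tau_k}\le\frac{\alpha_k}4+c_k(b_{k+1}-b_k)+\alpha_k\nu_k. \tag{2.5}$$

We have $c_0=1$ and $b_0=2-\zeta$. Lemma 2.3 with $\gamma=1$ gives

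$$b_k\le\langle z^0,z^k\rangle/\mu_0\le 1/c_k+1+\zeta .$$

Moreover, $1-\alpha_k\ge2\alpha_k\phi_k^+$ by (2.2), so

$$0\le\frac{c_k}{c_{k+1}}-1=\frac{\alpha_k^2\phi_k^+}{1-\alpha_k}\le\frac{\alpha_k}2 .$$

Summation by parts now yields

$$\begin{aligned}\sum_{k<m}c_k(b_{k+1}-b_k)&=c_mb_m-b_0+\sum_{k<m}(c_k-c_{k+1})b_{k+1}\\&\le1+(1+\zeta)c_m-(2-\zeta)+\frac T2+(1+\zeta)(1-c_m)\\&=2\zeta+\frac T2 .\end{aligned}$$

Since $\sum_{k<m}\alpha_k\nu_k=1-\nu_m\le1$, the claim follows by summing (2.5). ∎

**THEOREM 2.6.** *Let $M$ be positive semidefinite, $z^0>0$, $z^*\in\mathcal S$, $\delta\in(0,1]$, and $\epsilon\in(0,1)$. Algorithm IAS reaches $\tau_k\le\epsilon$, and hence $\mu_k\le\epsilon\mu_0$ and $\|r^k\|\le\epsilon\|r^0\|$, within*

$$1+\frac{3n}{\delta\pi_0}\,\epsilon^{-\delta}\Big(1+\zeta(z^*)+\log\frac1\epsilon\Big) \tag{2.6}$$

*iterations.*

*Proof.* Suppose that $\tau_m>\epsilon$, and put $\ell=\log(1/\epsilon)$. Lemma 2.2(a) gives $\tau_m\le\exp(-3T/4)$, so $3T/4<\ell$. For $k<m$, (2.3) and (2.4) give

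$$\chi_k\le\frac n{\pi_0}\,\epsilon^{-\delta}\,\frac{G_k}{\mu_0\tau_k}.$$

Summing the inequality in (2.2) and applying Lemma 2.5, we obtain

$$\delta m\le\frac32T+\sum_{k<m}\alpha_k\chi_k\le2\ell+\frac n{\pi_0}\epsilon^{-\delta}(\ell+2\zeta+1)\le\frac{3n}{\pi_0}\epsilon^{-\delta}(1+\zeta+\ell).\qquad∎$$

The corresponding bound in [9, Theorem 2.11] is $O(\delta^{-1}(n/\pi_0)^2\epsilon^{-4\delta}\log(1/\epsilon))$, and it requires $z^0\ge z^*$. If $z^0\ge z^*$, $1/\pi_0=O(1)$, $\log(1/\epsilon)=O(L)$, and $\delta=1/L$, then (2.6) is $O(nL^2)$.

## 3. Local Convergence

We begin with a bound on the Newton direction and deduce that the iterates converge. For nondegenerate problems we then show that the limit is strictly complementary, which leads to the quadratic rate.

A *splitting* names one member of each pair $(x_i,y_i)$ as $u_i$ and the other as $s_i$. Ordering the columns of $A$ accordingly, we write $z=(u,s)$ and $Az=Qu+Rs$. Condition (1.2) involves only products of paired components of vectors in $\ker A$, so it has the same form in every splitting.

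Let $\Lambda$ be the largest norm of the inverse of a nonsingular $n\times n$ submatrix of $A$. Any independent set of columns of $A$ extends to a basis. Hence

$$\|w\|\le\Lambda\|Aw\|\quad\text{if the columns of $A$ in the support of $w$ are independent.} \tag{3.1}$$

Note that $\Lambda\ge1$ and $\|A\|\ge1$. Put $\Gamma=\Lambda\|A\|$ and $C_1=6\sqrt\gamma\,\Gamma^2$.

The sign argument in the next proof follows the idea behind the uniform bounds for scaled projections of Stewart [12] and Todd [13]. Related estimates are [16, Lemma 3.5] and [9, Lemmas 3.3–3.5].

**LEMMA 3.1.** *Consider a splitting with $q\in\operatorname{Range}Q$. For any $z>0$, with $\sigma=\max_is_i/u_i$,*

$$\|\Delta z\|\le C_1(1+\sigma)(\|r\|+\|s\|).$$

*Proof.* Put $t=s+\Delta s$ and $f=Rs-r=q-Qu$. Then (1.3) reads

$$Q\Delta u+Rt=f,\qquad t_i=-(s_i/u_i)\Delta u_i .$$

Since $f\in\operatorname{Range}Q$, there is by (3.1) an $h$ with $Qh=f$ and $\|h\|\le\Lambda\|f\|$. Lemma 2.1, applied to $(\Delta u,t)$ and $(h,0)$, gives

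$$\|t\|\le\sqrt\sigma\,\|(\Delta u,t)\|_z\le3\sqrt{\gamma\sigma}\,\|(h,0)\|_z\le3\sqrt\gamma\,\sigma\Lambda\|f\|. \tag{3.2}$$

The vector $\Delta u$ lies in the polyhedron

$$P=\{w:\ Qw=f-Rt,\ \ w_i\Delta u_i\ge0\text{ for all }i,\ \ w_i=0\text{ if }\Delta u_i=0\}.$$

Suppose that $P$ has a recession direction $w\ne0$. Then $Qw=0$ and $w_it_i\le0$, with strict inequality whenever $w_i\neq0$. The vectors $(\Delta u-h+\lambda w,\,t)$ lie in $\ker A$. As $\lambda\to\infty$, their paired products stay bounded above and at least one tends to $-\infty$. This contradicts (1.2).

Thus $P$ is the convex hull of its vertices. Each vertex is supported on independent columns of $Q$, so (3.1) gives $\|\Delta u\|\le\Lambda\|f-Rt\|$. Therefore

$$\|\Delta z\|\le\Lambda\|f\|+(\Gamma+1)\|t\|+\|s\| .$$

The result follows from (3.2) and $\|f\|\le\|A\|(\|r\|+\|s\|)$. ∎

Convergence of the iterates now follows by summing the step lengths, as in the analysis of primal affine scaling by Tseng and Luo [14]. In [9] it was proved for nondegenerate monotone problems with $\delta<1/7$.

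**THEOREM 3.2.** *Under Assumption 1, for every $z^0>0$ and $\delta\in(0,1]$, the iterates converge to a point $\hat z\in\mathcal S$.*

*Proof.* At iteration $k$, choose a splitting with $s_i=\min(x_i^k,y_i^k)$. Then $\sigma\le1$ and $\|s\|\le\sqrt{\mu_k}$. The distance from $q$ to $\operatorname{Range}Q$ is at most $\|Rs-r^k\|$, which tends to zero. There are only finitely many splittings, so $q\in\operatorname{Range}Q$ for all large $k$.

Lemma 3.1 and (2.4) now give $\|\Delta z^k\|=O(\sqrt{\tau_k})$. By Lemma 2.2(a),

$$\sqrt{\tau_k}-\sqrt{\tau_{k+1}}\ge\tfrac38\alpha_k\sqrt{\tau_k}.$$

Hence $\sum_k\|z^{k+1}-z^k\|<\infty$. The limit solves (1.1) by Theorem 2.4. ∎

For the rest of this section we add the following assumption.

**ASSUMPTION 2.** $\mathcal S_c\ne\emptyset$.

Fix $z^*\in\mathcal S_c$, and use the splitting in which $u^*>0$ and $s^*=0$. Then $q=Qu^*$, so Lemma 3.1 applies at every iterate. Let $p_i^k=\Delta u_i^k/u_i^k$, and define

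$$C_2=\frac{\gamma\mu_0(2+\zeta(z^*))}{\min_i\min(u_i^0,u_i^*)},\qquad C_3=C_1\Big(1+\frac{C_2^2}\omega\Big)(\|r^0\|+C_2),\qquad C_4=\max\Big(1,\frac{C_2C_3}\omega\Big).$$

These constants do not depend on $\delta$.

**LEMMA 3.3.** *For all $k\ge0$,*

$$\|s^k\|\le C_2\tau_k,\qquad\|\Delta z^k\|\le C_3\tau_k,\qquad\|p^k\|_\infty\le C_4\tau_k^{1-\delta},\qquad\theta_k\le\frac5\delta\|p^k\|_\infty .$$

*Proof.* The left-hand side in Lemma 2.3 is at least $(\nu_ku^0+(1-\nu_k)u^*)^Ts^k$. This gives the first bound. By (2.4), we then have $u_i^k\ge\omega\tau_k^\delta/C_2$, and so $\sigma\le C_2^2/\omega$. Lemma 3.1 gives the second bound, and division by $u_i^k$ gives the third.

The last bound is trivial if $\|p\|_\infty>1$. Otherwise (2.1) gives $\chi\le2\|p\|_\infty$ and $\phi^+\le\|p\|_\infty$, and (2.2) gives

$$\theta\le1-\alpha+\phi^+\le(\chi+3\phi^+)/\delta. \tag{3.3}$$

Together these prove the last bound. ∎

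**LEMMA 3.4.** *For every $\delta\in(0,1]$, the limit $\hat z$ belongs to $\mathcal S_c$.*

*Proof.* Lemma 3.3 gives $\hat s=0$, so we must show that $\hat u>0$.

Suppose first that $\delta<1$. By Lemma 3.3 and Theorem 2.4, $\tau_{k+1}/\tau_k=\theta_k\to0$, and therefore $\sum_k\|p^k\|_\infty<\infty$. The factors in $u_i^k=u_i^0\prod_{l<k}(1+\alpha_lp_i^l)$ are positive, so the product has a positive limit.

Now let $\delta=1$. The vectors $p^k$ are bounded, so $\chi_k$ is bounded and $\inf\alpha_k>0$. Thus $\sup\theta_k<1$. Summing the steps gives $\|z^k-\hat z\|\le C\tau_k$ for some constant $C$.

Assume that $J=\{i:\hat u_i=0\}$ is nonempty, and let $i\in J$. Since $u_i^ks_i^k\ge\omega\tau_k^2$, both $u_i^k$ and $s_i^k$ lie in $[\omega\tau_k/C,\,C\tau_k]$. The ratios $u_i^{k+1}/u_i^k$ and $s_i^{k+1}/s_i^k$ are therefore at most $C^2\theta_k/\omega$. Their sum is $2-\alpha_k\ge1$, so

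$$\theta_k\ge\underline\theta:=\omega/(2C^2).$$

The sequence $\lambda_k=u_i^ks_i^k/\tau_k^2$ is bounded above by $C^2$. By Lemma 2.2(b) and $\theta_k\le1$,

$$\lambda_{k+1}/\lambda_k\ge1+\alpha_k^2(\chi_k+\psi_i^k)+\alpha_k^3\phi_k^+ .$$

The last two terms are nonnegative, so $\chi_k+\psi_i^k\to0$ and $\phi_k^+\to0$. By (3.3), $\liminf\chi_k\ge\underline\theta$. Hence $\psi_i^k\le-\underline\theta/2$ for all $i\in J$ and all large $k$.

Consider the paired products of $z^k+\Delta z^k-\hat z\in\ker A$. For $i\in J$ and large $k$, the product is

$$(u_i+\Delta u_i)(s_i+\Delta s_i)=u_is_i\psi_i\le-\tfrac12\omega\underline\theta\,\tau_k^2 .$$

For $i\notin J$, the component $u_i$ is bounded away from zero, and the product is

$$-(u_i+\Delta u_i-\hat u_i)\,s_i\,\Delta u_i/u_i=O(\tau_k^3).$$

Since $\tau_k\to0$, these estimates contradict (1.2). Hence $J=\emptyset$. ∎

We can now prove the main result.

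**THEOREM 3.5.** *Let $M$ be sufficient and $\mathcal S_c\ne\emptyset$. Let $z^0>0$ and $\delta\in(0,1]$ be arbitrary, and put $\rho_k=\mu_k+\|r^k\|$. Either Algorithm IAS stops at a point of $\mathcal S_c$, or its iterates converge to a point $\hat z\in\mathcal S_c$ and*

$$\rho_{k+1}=O(\rho_k^2),\qquad\|z^{k+1}-\hat z\|=O(\|z^k-\hat z\|^2).$$

*Proof.* By Lemma 3.4, there is a $c>0$ with $u^k\ge ce$ for all $k$. Hence $\|s^k\|\le\mu_k/c$, and Lemma 3.1 gives $\|\Delta z^k\|=O(\rho_k)$. It follows that $p^k=O(\rho_k)$, and Lemma 3.3 gives

$$\theta_k=O(\rho_k). \tag{3.4}$$

Since $\rho_{k+1}\le\theta_k\rho_k$ by Lemma 2.2(a), the first estimate holds.

This estimate implies $\|z^k-\hat z\|\le\sum_{l\ge k}\|\Delta z^l\|=O(\rho_k)$. Conversely, the function $x^Ty+\|Az-q\|$ is locally Lipschitz and vanishes at $\hat z$, so $\rho_k=O(\|z^k-\hat z\|)$. The second estimate therefore follows from the first. ∎

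For a direct comparison with [9], we record the rate of the gap alone.

**COROLLARY 3.6.** *Under the assumptions of Theorem 3.5:*

(a) *if $r^0=0$, then $\mu_{k+1}=O(\mu_k^2)$;*

(b) *if $\delta<1$, then $\mu_{k+1}=O(\mu_k^2|\log\mu_k|^\beta)$ with $\beta=-\log_2(1-\delta)$, so the gap has Q-order at least two;*

(c) *if $\delta=1$, then $\mu_{k+1}=O(\mu_k^{3/2})$.*

*Proof.* By (3.4), $\mu_{k+1}=O(\mu_k\rho_k)$. This proves (a).

For (b), the inequality $\phi\ge-\chi$ and (2.2) give

$$\mu_{k+1}/\mu_k\ge1-\alpha_k-\alpha_k^2\chi_k\ge(1-\alpha_k)(1-\delta).$$

Hence $\nu_k\le2^{\beta k}\mu_k/\mu_0$, and so $\rho_k=O(2^{\beta k}\mu_k)$. Quadratic convergence of $\rho_k\ge\mu_k$ implies $2^k=O(|\log\mu_k|)$, which proves (b).

For (c), (2.4) gives $\rho_k\le\rho_0\tau_k\le\rho_0\sqrt{\mu_k/\omega}$. ∎

**EXAMPLE 3.7.** Let $n=1$, $M=0$, $q=1$, and $0<y^0<1$. The solution $(0,1)$ is strictly complementary. For $0<y<1$ we have

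$$\Delta x=-x/y,\qquad\Delta y=1-y,\qquad\chi=-\phi=(1-y)/y^2 .$$

Any step that keeps $x$ positive has $\alpha<y$, and then $|r^{k+1}|=(1-\alpha)|r^k|>|r^k|^2$. So no step-length rule gives the iterates or $\rho_k$ an order above two.

If $\delta>1$ and $y^0\ge1/\delta$, formula (1.4) gives $\alpha_0\ge y^0$, and positivity is lost in the first step. So the range of $\delta$ cannot be enlarged.

If $\delta<1$, then $\mu_{k+1}/\mu_k=(1-\alpha_k)(1-\delta\alpha_k)$ and $1-\alpha_k\sim|r^k|/\delta$. Thus $\mu_k/|r^k|=\Theta((1-\delta)^k)$ and $|\log\mu_k|=\Theta(2^k)$. It follows that $\mu_{k+1}/\mu_k^2=\Theta(|\log\mu_k|^\beta)$, so Corollary 3.6(b) is sharp.

Since Lemma 3.3 holds from the first iteration, it can be combined with Theorem 2.6.

**COROLLARY 3.8.** *Let $M$ be positive semidefinite, let $M$ and $q$ be integral, and let $\mathcal S_c\ne\emptyset$. Let $L\ge2$ be such that $n$ and the absolute values of all minors of $[A\ \ q]$ are at most $2^L$. Take $x^0=y^0=2^Le$ and $\delta=1/L$. Then, for every $\epsilon\in(0,1/4)$, Algorithm IAS reaches $\mu_k+\|r^k\|\le\epsilon$ in*

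$$O\big(nL^2+\log\log(1/\epsilon)\big)$$

*iterations, with an absolute implied constant.*

*Proof.* We have $\pi_0=1$, $\omega=4^L$, and $\rho_0=2^{O(L)}$. Cramer's rule gives $\Gamma=2^{O(L)}$.

The polyhedron $\{u\ge0:Qu=q\}$ contains a positive vector, and each of its points gives a solution $(u,0)$. The nonzero entries of its vertices lie in $[2^{-L},2^L]$, and its extreme rays have integral generators with entries at most $2^L$. For each $i$, some vertex, or some vertex plus one generator, has $i$th entry at least $2^{-L}$. By averaging these $n$ points, we may choose $z^*\in\mathcal S_c$ with $2^{-L}/n\le u_i^*\le2^{L+1}$. Then $\zeta(z^*)\le4$ and $C_4=2^{O(L)}$.

Put $\epsilon_*=(5LC_4)^{-4}$. Since $\log(1/\epsilon_*)=O(L)$, Theorem 2.6 gives $\tau_k\le\epsilon_*$ after $O(nL^2)$ iterations. From then on, Lemma 3.3 gives

$$\tau_{k+1}\le5LC_4\tau_k^{3/2}\le\tau_k^{5/4}.$$

A further $O(\log L+\log\log(1/\epsilon))$ iterations give $\rho_k\le\rho_0\tau_k\le\epsilon$. ∎

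## 4. Degenerate Problems

Monteiro and Wright [7] showed that Newton methods of this kind need strict complementarity to converge superlinearly. El-Bakry, Tapia, and Zhang [1] showed that, without it, the ratio of successive gaps tends to $1/4$ when the step lengths tend to one. The step lengths (1.4) have a different limit, which we compute here for $\delta<1/2$. Only Assumption 1 is in force.

Choose $z^*\in\mathcal S$ with maximal support, and let $J=\{i:x_i^*=y_i^*=0\}$, which may be empty. For $i\notin J$, let $u_i$ be the member of the pair that is positive at $z^*$, and let $s_i$ be the other. With $v=(x_J,y_J)$, write $Az=Qu+Rs+Hv$.

**LEMMA 4.1.** *There is a constant $C_5$, independent of $k$ and $\delta$, such that*

$$\Big|\frac{\Delta u_i^k}{u_i^k}\Big|\le C_5\tau_k^{1/2-\delta}\quad(i\notin J),\qquad\Big|\frac{\Delta x_i^k}{x_i^k}+\frac12\Big|\le C_5\tau_k^{1/2-\delta}\quad(i\in J).$$

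*Proof.* All implied constants below are independent of $k$ and $\delta$. As in Lemma 3.3, $s=O(\tau)$. Thus

$$Q(u-u^*)+Hv=r-Rs=O(\tau), \tag{4.1}$$

and there is a pair $(g',w')=O(\tau)$ with $Qg'+Hw'=r-Rs$.

We first show that $v=O(\sqrt\tau)$, an error bound of the type found in [5]. Consider the polyhedral cone $\mathcal K=\{w\ge0:Hw\in\operatorname{Range}Q\}$. By Hoffman's theorem [2], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation of that system. So (4.1) yields $w\in\mathcal K$ with $v-w=O(\tau)$.

Each $w=(w_x,w_y)\in\mathcal K$ has an associated $g=O(\|w\|)$ with $Qg=-Hw$. If $w\ne0$ and $w_x^Tw_y=0$, then for small $\lambda>0$ the point $(u^*+\lambda g,0,\lambda w)$ is a solution with larger support than $z^*$. This is impossible, so by compactness there is a $c>0$ with $w_x^Tw_y\ge c\|w\|^2$ on $\mathcal K$. For the $w$ chosen above,

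$$c\|w\|^2\le\mu+O(\tau\|w\|+\tau^2).$$

Hence $w$, $g$, and $v$ are all $O(\sqrt\tau)$.

The hypotheses of Lemma 2.1 hold for

$$\xi=\big(\Delta u,\ \Delta s+s,\ \Delta v+v/2\big),\qquad h=\big(-g'-g/2,\ 0,\ (v-w)/2-w'\big).$$

By (2.4), $s_i/u_i=s_i^2/(u_is_i)=O(\tau^{1-\delta})$ for $i\notin J$. In the same way, $x_i/y_i$ and $y_i/x_i$ are $O(\tau^{-\delta})$ for $i\in J$. The first block of $h$ is $O(\sqrt\tau)$ and the last is $O(\tau)$. Therefore $\|h\|_z^2=O(\tau^{2-\delta})$, and so $\|\xi\|_z^2=O(\tau^{2-\delta})$.

The $i$th pair contributes to $\|\xi\|_z^2$ exactly $2x_iy_i$ times the square of the quantity to be estimated. Since $x_iy_i\ge\omega\tau^{1+\delta}$, the lemma follows. ∎

**THEOREM 4.2.** *Let $M$ be sufficient, $\mathcal S\ne\emptyset$, $\mathcal S_c=\emptyset$, and $\delta\in(0,1/2)$. From any $z^0>0$, the iterates converge to a solution of maximal support, and*

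$$\alpha_k\to\frac{4\delta}{1+5\delta},\qquad\frac{\mu_{k+1}}{\mu_k}\to\Big(\frac{1+3\delta}{1+5\delta}\Big)^2 .$$

*Proof.* Here $J\neq\emptyset$. By Lemma 4.1 and (2.1), $\psi_j^k\to1/4$ for $j\in J$ and $\psi_i^k\to0$ for $i\notin J$. Thus $\chi_k\to0$ and $\inf\alpha_k>0$.

For $i\notin J$ and $j\in J$, one step multiplies $x_iy_i/(x_jy_j)$ by

$$\frac{1-\alpha+\alpha^2\psi_i}{1-\alpha+\alpha^2\psi_j}.$$

For large $k$ this factor is at most $1-\alpha_k^2/8$. So the share of the gap carried by $J$ tends to one, and $\phi_k\to1/4$. The two limits now follow from (1.4) and Lemma 2.2(a).

Finally, $\tau_k$ decreases geometrically, so $\sum_k|\Delta u_i^k/u_i^k|<\infty$ by Lemma 4.1. As in Lemma 3.4, this gives $\hat u>0$. Hence $\hat z$ has the same support as $z^*$. ∎

We have not determined the rate on degenerate problems for $\delta\in[1/2,1]$.

## 5. Choice of the Parameter

The polynomial bound in Theorem 2.6 requires $\delta$ to be matched to the accuracy. The standard device of restarting with a doubled estimate removes this requirement, and Lemma 4.1 ensures that the restarts come to an end.

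**Algorithm RAS**

For $j=2,3,\dots$, run Algorithm IAS from $z^0$ with $\delta=2^{-j}$. Abandon the run at the first $k$, if any, for which $\tau_k\le\exp(-2^j)$ and $\chi_k>1$.

**THEOREM 5.1.** *Let $M$ be positive semidefinite, $z^*\in\mathcal S$, and $z^0>0$.*

(a) *For every $\epsilon\in(0,1)$, Algorithm RAS finds a point with gap at most $\epsilon\mu_0$ and residual norm at most $\epsilon\|r^0\|$ after solving*

$$O\big((n/\pi_0)\,\ell\,(\ell+\zeta(z^*))\big),\qquad\ell=\max(4,\log(1/\epsilon)),$$

*systems (1.3) in total, with an absolute implied constant.*

(b) *Only finitely many runs are abandoned. The iterates therefore reach or converge to a solution, and the convergence is Q-quadratic if $\mathcal S_c\ne\emptyset$.*

*Proof.* (a) By Theorem 2.6, run $j$ reaches $\tau_k\le\exp(-2^j)$ within $O((n/\pi_0)2^j(2^j+\zeta(z^*)))$ iterations. Every step that it takes afterward has $\chi_k\le1$, and hence $\alpha_k\ge2\delta/5$ by (2.2). After $O(2^j\ell)$ further steps, the run has therefore either reached $\tau_k\le\epsilon$ or been abandoned. The first run with $2^j\ge\ell$ cannot be abandoned before $\tau_k\le\epsilon$. Summing over the runs with $2^j<2\ell$ proves (a).

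(b) Every run has $\delta\le1/4$. By Lemma 4.1 and (2.1), $\chi_k\le3/4$ whenever $C_5\tau_k^{1/4}\le1/2$. Thus no run with $C_5\exp(-2^{j-2})\le1/2$ is abandoned. Theorems 3.2 and 3.5 apply to the last run. ∎
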